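\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Efficient estimation of elliptical kurtosis in proportional dimension:\\ a free Fisher information bound}
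\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kurtosis of a high-dimensional elliptical distribution can be estimated without estimating the precision matrix. We determine how much accuracy is lost in this way and how much of it can be recovered. Suppose that $p/n\to\gamma\in(0,\infty)$, that the spectral distribution of the covariance matrix converges to an arbitrary law on $(0,\infty)$, and that the standardized squared radius has limiting variance $\tau$ and a Gaussian limiting fourth moment, with uniform integrability. For $\tau\ge2$, which covers normal and leptokurtic data, the asymptotic minimax variance over unknown eigenvectors is $2(\tau-2+2/\rho)^2/(np^2)$. Here $\rho$ is an explicit logarithmic analogue of the free Fisher information of the limiting sample spectrum. The lower bound holds even if the population eigenvalues are known. We construct a polynomial-time estimator that does not use them, is asymptotically normal, and has a variance that tends to the bound as a tuning integer grows. We also obtain the power envelope for testing normality against log-normal scale mixtures. For spectra bounded away from zero and infinity, the U-statistic estimator of Zhou, Xu and Wang is efficient in proportional dimension only if the limiting spectrum is a point mass, but it is efficient when $p/n\to\infty$.
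\end{abstract}

\section{Introduction}

Elliptical distributions are a standard model for correlated data whose tails need not be normal. A vector $X\in\R^p$ is elliptical if
\begin{equation}\label{model}
X=\mu+\xi\Sigma^{1/2}U,
\end{equation}
where $\Sigma$ is positive definite, $U$ is uniform on the unit sphere, and the radius $\xi$ is independent of $U$ and satisfies $\E\xi^2=p$. The kurtosis
\[
\theta=\frac{\E\xi^4}{p(p+2)}
\]
equals one for normal data. It is needed for quadratic classification \citep{fan}, for limit theorems on sample eigenvalues \citep{hu}, and for the bootstrap of spectral statistics \citep{wl}. Radial dispersion is also the basis of classical and recent tests of normality \citep{mardia,bing}.

When $p$ is comparable to the sample size $n$, the radii cannot be computed by inverting the sample covariance matrix, and recent methods avoid $\Sigma^{-1}$ altogether. \citet{ke} aggregate estimates from single coordinates. Under weak correlation they match the leading variance term of an oracle that knows $\Sigma$, but they note that this term vanishes for normal data and that correlation then matters. \citet{wl} use Euclidean norms. The closest work to ours is that of \citet{zxw}, who derive limit laws for a ratio $\hat\theta_n$ of Euclidean U-statistics. If $\xi^2/p$ has fluctuations of constant order, their limiting variance does not involve $\Sigma$. In their Case (i), where $\var(\xi^2/p)\sim\tau/p$, the variance is
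\begin{equation}\label{zxwvar}
\frac{2}{np^2}\Big(\tau-2+\frac{2p\tr\Sigma^2}{\tr^2\Sigma}\Big)^2 .
\end{equation}
This thin-shell case contains the normal law ($\tau=2$) and is the setting of \citet{hu} and \citet{wl}. An oracle that whitens the data obtains $2\tau^2/(np^2)$, and \eqref{zxwvar} can exceed this by an arbitrarily large factor. These works give no lower bound that accounts for the unknown $\Sigma$, so they leave open how much of the gap is unavoidable.

We answer this question in Case (i), when $p/n\to\gamma\in(0,\infty)$ and the spectral distribution of $\Sigma$ converges to any law $H$ on $(0,\infty)$. Let $f$ be the limiting density of the positive eigenvalues of the $n\times n$ Gram matrix of normal data, and put
\begin{equation}\label{rho}
\rho=\rho(\gamma,H)=\frac1{3\gamma}\Big\{1-(1-\gamma)_+^3+4\pi^2\int_0^\infty x^2f(x)^3\,dx\Big\},
\qquad
\sigma^2(\rho)=2\Big(\tau-2+\frac2\rho\Big)^2 .
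\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item[(1)] For $\tau\ge2$ and unknown eigenvectors, no estimator has asymptotic minimax variance below $\sigma^2(\rho)/(np^2)$, even if the mean and all eigenvalues of $\Sigma$ are known. The same constant bounds the power of tests against log-normal scale mixtures.
\item[(2)] For every $\tau>0$ and every $H$, we construct estimators whose asymptotic variance tends to this value as a tuning integer $K$ grows. They do not use $\mu$, $H$ or $\tau$. Any $o(p)$ eigenvalues of $\Sigma$ may be arbitrarily large or small.
\item[(3)] For $\tau\ge2$ and bounded, nondegenerate spectra, the bound lies strictly between the oracle variance and \eqref{zxwvar}. When $p/n\to\infty$, it coincides with \eqref{zxwvar}.
\end{enumerate}

The integral in \eqref{rho} is the integral of the cubed density of the log-eigenvalues. It is thus a logarithmic analogue of the free Fisher information of \citet{voi}. Cubic integrals of this kind also occur in matrix denoising \citep{mkmz}. Our estimator uses nonlinear shrinkage in the tradition of \citet{stein} and \citet{lp}, tuned for a different criterion. \citet{rbc} apply shrinkage to the whole fourth-moment tensor, which is a different target. The main difficulty here is the lower bound, because $\Sigma$ has order $n^2$ unknown parameters and cannot in general be estimated consistently.

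Section \ref{sec:method} describes the estimator and Section \ref{sec:eff} states the efficiency theorems. Section \ref{sec:ex} gives confidence intervals, a test and explicit examples. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains the proofs.

\section{Main results}

\subsection{Methodology}\label{sec:method}

Let $X_1,\dots,X_n$ be independent observations from \eqref{model}. For a symmetric matrix $A$, not necessarily positive definite, write $\Delta_{ij}=(X_i-X_j)\T A(X_i-X_j)$ and
\begin{gather*}
T_1=\tfrac14\ave(\Delta_{ij}-\Delta_{kl})^2,\qquad T_2=\tfrac14\ave\Delta_{ij}\Delta_{kl},\\
T_3=\tfrac14\ave\big\{(X_i-X_j)\T A(X_k-X_l)\big\}^2,\qquad
\hat\theta(A)=\frac{T_1+T_2-2T_3}{T_2+2T_3}.
\end{gather*}
The averages run over distinct indices in a given set of observations. The estimator of \citet{zxw} is $\hat\theta_n=\hat\theta(I)$. For a general $A$, the ratio $\tr^2\Sigma/\tr\Sigma^2$ in \eqref{zxwvar} is replaced by
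\[
r(A)=\frac{\tr^2(A\Sigma)}{\tr(A\Sigma A\Sigma)}\le p .
\]
We therefore learn a matrix with large $r(A)$ and apply it to other observations.

Fix an integer $K\ge2$. Let $\kappa_1,\kappa_2,\dots$ be distinct positive numbers with an accumulation point in $(0,\infty)$, and write $g_\kappa(x)=\kappa/(x+\kappa)$. Put $b=\lceil n^{1/8}\rceil$ and $q=\lceil n^{1/4}\rceil$.

\begin{enumerate}
\item Set aside $\lceil n^{3/4}\rceil$ pilot observations. Invert the sample covariance matrix of their first $q$ coordinates, and pad the inverse with zeros to a $p\times p$ matrix $\Omega_0$.
\item Split the rest into $K$ folds, each made of $\ell$ blocks of size $b+1$, discarding fewer than $K(b+1)$ observations. For a block $B$, let the $p\times b$ matrix $D_B$ contain the differences from its first observation, and put
\[
S_B=q\,D_B(D_B\T\Omega_0D_B)^{-1}D_B\T .
\]
\item For fold $k$, let $S_{-k}=N^{-1}\sum S_B$, where the sum is over the blocks of the other folds and $N=(K-1)\ell b$. Let $\hat\nu$ be the empirical law of its $N$ largest eigenvalues, padded with zeros if $p<N$. For $l,l'\le K$ put
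\[
\hat g_l=\int g_{\kappa_l}\,d\hat\nu,\qquad \hat d_l=\hat g_l(1-\hat g_l),\qquad \hat\Gamma_{ll'}=\cov_{\hat\nu}(g_{\kappa_l},g_{\kappa_{l'}}),\qquad \hat\alpha=\hat\Gamma^{-1}\hat d,
\]
and define
\[
A_k=\sum_{l=1}^K\hat\alpha_l\,\hat g_l^2\,(S_{-k}+\kappa_lI)^{-1},\qquad \hat\rho^{(k)}=\frac Np\,\hat d\T\hat\alpha .
\]
\item Compute $\hat\theta(A_k)$ on fold $k$. Let $\hat\theta_{n,K}$ and $\hat\rho$ be the averages over $k$ of $\hat\theta(A_k)$ and $\hat\rho^{(k)}$.
\end{enumerate}

If an inverse does not exist, the output is arbitrary. All steps take polynomial time. The use of folds is cross-fitting as in \citet{dml}. The usual argument for cross-fitting does not apply, since $A_k$ need not approach a deterministic matrix. Step 2 solves this problem. The matrix $S_B$ depends on the block only through the column space of $D_B$. That space carries almost all the block's information about the shape of $\Sigma$ and none about its radii.

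\subsection{Efficiency}\label{sec:eff}

The parameters in \eqref{model} may depend on $n$. Write $\zeta=(\xi^2-p)/\sqrt p$.

\begin{assum}\label{a1}
As $n\to\infty$, $p/n\to\gamma\in(0,\infty)$, and the empirical distribution of the eigenvalues of $\Sigma$ converges weakly to a probability measure $H$ on $(0,\infty)$.
\end{assum}

\begin{assum}\label{a2}
$\xi>0$ almost surely, $\E\zeta^2\to\tau\in(0,\infty)$, $\var(\zeta^2)\to2\tau^2$, and $\zeta^4$ is uniformly integrable.
\end{assum}

The two limits in Assumption \ref{a2} are the conditions of Case (i) in \citet{zxw}. Uniform integrability supplies the Lindeberg condition. Assumption \ref{a1} places no bound on the extreme eigenvalues and no moment condition on $H$.

We recall the law behind \eqref{rho}. Let $Y$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows. Under Assumption \ref{a1}, the spectral distribution of $YY\T/n$ converges weakly, in probability, to a law $\nu=\nu_{\gamma,H}$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\nu(x)$ satisfies
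\begin{equation}\label{mp}
z=-\frac1{m}+\gamma\int\frac{t}{1+tm}\,dH(t),\qquad \im z>0
\end{equation}
\citep{sil}. Moreover $\nu\{0\}=(1-\gamma)_+$, the function $m$ extends continuously to $(0,\infty)$, and $\nu$ has the density $f=\im m/\pi$ there \citep{sc}.

\begin{theorem}\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, for each fixed $K\ge2$ there is a number $\rho_K\in(0,\rho]$, depending only on $\gamma$, $H$ and $\kappa_1,\dots,\kappa_K$, such that
\[
\hat\rho\topr\rho_K,\qquad p\sqrt n\,(\hat\theta_{n,K}-\theta)\tod N\big(0,\sigma^2(\rho_K)\big).
\]
Furthermore $\rho_K\to\rho$ as $K\to\infty$.
\end{theorem}

For the converse, fix $\tau\ge2$. For an orthogonal matrix $O$ and $t\ge0$, let $\PP_{O,t}$ be the law of $n$ independent copies of
\begin{equation}\label{family}
X=\exp\Big(\frac{\sqrt s\,\varepsilon}{2}-\frac s4\Big)Y_0,\qquad Y_0\sim N(0,O\Sigma O\T),\qquad s=\frac{\tau-2}p+\frac t{p\sqrt n},
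\end{equation}
where $\varepsilon\sim N(0,1)$ is independent of $Y_0$. This law is elliptical with covariance $O\Sigma O\T$ and kurtosis $\theta=e^s$. For bounded $t$, the variable $\zeta$ converges to $N(0,\tau)$ together with all its moments, so Assumption \ref{a2} holds. Write $\beta_j=\int x^j\,dH(x)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm2}
Let Assumption \ref{a1} hold, let $\tau\ge2$ and $h>0$, and put $\sigma=\sigma(\rho)$. The procedures below may depend on $\Sigma$, $\tau$ and $h$, but not on $O$ or $t$.
\begin{itemize}
\item[(i)] With the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{O,\ 0\le t\le h}\E_{O,t}\min\big\{4h^2,\ np^2(\hat\theta-\theta)^2\big\}\ \ge\ \Big(\frac1{\sigma^2}+\frac{4\pi^2}{h^2}\Big)^{-1}.
\]
\item[(ii)] If tests $\phi_n$ satisfy $\limsup_n\sup_O\E_{O,0}\phi_n\le\alpha\in(0,1)$, then
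\[
\limsup_{n\to\infty}\ \inf_O\E_{O,h}\phi_n\le\Phi(h/\sigma-z_\alpha).
\]
\item[(iii)] Part (i) also holds when $p/n\to\infty$, with $\rho=\beta_1^2/\beta_2$, if the spectral distribution of $\Sigma$ converges to a law $H$ with compact support in $(0,\infty)$.
\end{itemize}
\end{theorem}

Theorem \ref{thm1} applies along every sequence $(O_n,t_n)$ with $t_n\le h$. Hence the maximal risk of $\hat\theta_{n,K}$ in (i) is asymptotically at most $\sigma^2(\rho_K)$. Letting $K\to\infty$ and $h\to\infty$ shows that $\sigma^2(\rho)$ is the exact asymptotic minimax variance. The next result compares it with the two benchmarks.

\begin{proposition}\label{prop}
Let $H$ have compact support in $(0,\infty)$. Then
\begin{equation}\label{gain}
\frac{\beta_1^2}{\beta_2}+\frac{(\beta_1\beta_3-\beta_2^2)^2}{\beta_2(\beta_2\beta_4-\beta_3^2+\gamma\beta_2^3)}\ \le\ \rho(\gamma,H)\ \le\ 1 .
\end{equation}
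If $H$ is not a point mass, then $\beta_1^2/\beta_2<\rho(\gamma,H)<1$. Finally, $\rho(\gamma,H)\to\beta_1^2/\beta_2$ as $\gamma\to\infty$.
\end{proposition}

\begin{remark}
Suppose that $\tau\ge2$ and that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. By \eqref{zxwvar}, $p\sqrt n(\hat\theta_n-\theta)$ has limiting variance $\sigma^2(\beta_1^2/\beta_2)$. For finite $\gamma$, the estimator $\hat\theta_n$ is therefore efficient if and only if $H$ is a point mass. The oracle value $\sigma^2(1)$ is attainable in that case only. When $p/n\to\infty$, part (iii) shows that $\hat\theta_n$ is efficient.
\end{remark}

\begin{remark}
The supremum over $O$ expresses that nothing is known about the eigenvectors. For an estimator that is invariant under rotations of the data, such as $\hat\theta_n$, the risk does not depend on $O$ and the bound holds at the given $\Sigma$. Assumptions that are not rotation invariant, such as sparsity of $\Sigma^{-1}$, fall outside the theorem.
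\end{remark}

\subsection{Examples}\label{sec:ex}

\begin{example}[Confidence interval and test of normality]
Since $p(\theta-1)\to\tau-2$, Theorem \ref{thm1} shows that
\[
\hat\theta_{n,K}\pm z_{\alpha/2}\sqrt{\frac2n}\Big(\hat\theta_{n,K}-1+\frac{2}{p\hat\rho}\Big)
\]
has asymptotic coverage $1-\alpha$. The test that rejects normality when $p\sqrt n(\hat\theta_{n,K}-1)>2\sqrt2\,z_\alpha/\hat\rho$ has asymptotic level $\alpha$. Against \eqref{family} with $\tau=2$ and $t=h$, its limiting power is $\Phi(h\rho_K/\sqrt8-z_\alpha)$. This tends to the envelope of Theorem \ref{thm2}(ii) as $K\to\infty$.
\end{example}

\begin{example}[Inverse Marchenko--Pastur spectrum]\label{exIW}
Let $1/x$, for $x\sim H$, follow the standard Marchenko--Pastur law with ratio $y\in(0,1)$. We show in Appendix \ref{app:prop} that
\[
\rho=1-\frac{\gamma y}{\gamma+y}.
\]
The Euclidean metric gives $\beta_1^2/\beta_2=1-y$. For normal data with $\gamma=y=1/2$, the variance of $\hat\theta_n$ is $9/4$ times the bound. As $y\to1$ this ratio diverges, while $\rho\to1/(1+\gamma)$.
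\end{example}

\begin{example}[Toeplitz covariance]
The simulations of \citet{zxw} use $\Sigma=(0.5^{|j-k|})$. Here $(\beta_1,\dots,\beta_4)=(1,5/3,11/3,245/27)$, and \eqref{gain} gives
\[
\rho\ge\frac35\Big(1+\frac{64}{136+375\gamma}\Big).
\]
For normal data with $p=n$, the variance of $\hat\theta_n$ exceeds the bound by at least $26\%$.
\end{example}

\begin{example}[Strong factors]
Let $\Sigma=I+LL\T$, where $L$ has $o(p)$ columns of any size. Then $H$ is a point mass and $\rho=1$, so the variance of $\hat\theta_{n,K}$ approaches the oracle value. In contrast, a single eigenvalue of order $p$ violates the assumptions of \citet{zxw} and makes the expression \eqref{zxwvar} of order $1/n$ instead of $1/(np^2)$.
\end{example}

\section{Conclusions}\label{sec:concl}

For normal and leptokurtic thin-shell laws in proportional dimension, the cost of unknown eigenvectors in kurtosis estimation is measured by the single number $\rho(\gamma,H)$. Combining ridge metrics recovers all the information that remains. Several questions are left open. Our lower bound uses scale mixtures of normals and so requires $\tau\ge2$; for $\tau<2$ we prove only attainability. Efficiency is reached by letting $K\to\infty$ after $n\to\infty$, and we give neither a rule for choosing $K$ nor a numerical study. Unbounded spectra with $p/n\to\infty$ are not covered.

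\appendix

\section{Proofs and supporting lemmas}\label{app}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\op$ for the operator norm. Constants $C$ do not depend on $n$. We use two standard facts about a uniform vector $u$ on the unit sphere of $\R^k$. First, for traceless symmetric matrices $B$ and $B'$,
\begin{equation}\label{mom}
\begin{gathered}
\E(u\T Bu)^2=\frac{2\|B\|^2}{k(k+2)},\qquad \E(u\T Bu)^2(u\T B'u)=\frac{8\tr(B^2B')}{k(k+2)(k+4)},\\
\E(u\T Bu)^4=\frac{12\|B\|^4+48\tr B^4}{k(k+2)(k+4)(k+6)};
\end{gathered}
\end{equation}
see Lemma A.1 of \citet{zxw}. Each higher $L^j$ norm of $u\T Bu$ is at most $C_j$ times its $L^2$ norm.

Second, let $(u,u')$ be a pair of unit vectors with a rotation invariant joint law. Spherical harmonics of different degrees in $u$ and $u'$ are then uncorrelated, and a harmonic $\psi$ of degree $l$ satisfies
\begin{equation}\label{harm}
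\E\psi(u)\psi(u')=\E\psi(u)^2\;\E P_l(u\T u'),
\end{equation}
where $P_0=1$, $P_2(x)=(kx^2-1)/(k-1)$ and $P_4(x)=\{(k+2)(k+4)x^4-6(k+2)x^2+3\}/(k^2-1)$.

Lemmas \ref{lemc}--\ref{lemI} bound the information, and Lemmas \ref{lemridge} and \ref{lemspan} concern the estimator. Define
\[
c(x)=-1-2x\re m(x)\quad(x>0),\qquad c(0)=\nu\{0\}-1,
\]
and, for $x,y\ge0$ and $0<\eta<1$,
\[
k_0(x,y)=\frac{x+y}{x-y},\qquad k_\eta(x,y)=\frac{x^2-y^2}{x^2+y^2-2xy\cos\eta},\qquad c_\eta(x)=\int k_\eta(x,y)\,d\nu(y).
\]
Both kernels are set to zero at $(0,0)$. We have $k_\eta=(1-\chi_\eta)k_0$, where
\[
\chi_\eta(x,y)=\frac{2xy(1-\cos\eta)}{x^2+y^2-2xy\cos\eta}\in[0,1],\qquad \chi_\eta(0,0)=0.
\]
Put $\bar g_\kappa=\int g_\kappa\,d\nu$.

\begin{lemma}\label{lemc}
The functions $c_\eta$ are uniformly bounded and converge pointwise to $c$ as $\eta\to0$. Moreover,
\begin{equation}\label{cid}
\int c\,d\nu=0,\qquad \int c\,g_\kappa\,d\nu=-\bar g_\kappa(1-\bar g_\kappa),\qquad \int c^2\,d\nu=\gamma\rho .
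\end{equation}
The span of the functions $g_{\kappa_l}$ is dense in $L^2(\nu)$.
\end{lemma}

\begin{proof}
The imaginary part of \eqref{mp} gives $\gamma\int|tm/(1+tm)|^2dH<1$. Since $1+zm=\gamma\int tm/(1+tm)\,dH$, we get $|1+zm|\le\sqrt\gamma$. Thus
\[
B(z)=-1-2zm(z)=\int\frac{z+y}{z-y}\,d\nu(y)
\]
is bounded on the upper half-plane. For $x>0$ we have $c_\eta(x)=\re B(xe^{i\eta})$ and $B(x+i0)=c(x)-2\pi i\,xf(x)$. Also $c_\eta(0)=c(0)$. This proves the first claim.

By antisymmetry, $\int c_\eta\varphi\,d\nu=\frac12\iint\{\varphi(x)-\varphi(y)\}k_\eta\,d\nu\,d\nu$. Take $\varphi=1$ and $\varphi=g_\kappa$, and note that
\begin{equation}\label{kern}
\{g_\kappa(x)-g_\kappa(y)\}k_0(x,y)=-g_\kappa(x)\{1-g_\kappa(y)\}-g_\kappa(y)\{1-g_\kappa(x)\}.
\end{equation}
Dominated convergence gives the first two identities in \eqref{cid}.

Along each ray in the upper half-plane, $B\to1$ at infinity and $B\to2\nu\{0\}-1$ at zero. Also $B$ is real on the negative axis. Apply Cauchy's theorem to $B(z)^3/z$ on a half-annulus, take imaginary parts, and let the radii tend to $0$ and $\infty$. This gives
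\[
6\int_0^\infty c^2f\,dx-8\pi^2\int_0^\infty x^2f^3\,dx=1-(2\nu\{0\}-1)^3 .
\]
Adding the contribution $\nu\{0\}(1-\nu\{0\})^2$ of the atom to $\int c^2f\,dx$ yields the third identity.

Finally, if $\varphi$ is orthogonal to every $g_{\kappa_l}$, the Stieltjes transform of $\varphi\,d\nu$ vanishes on a set with an accumulation point in $(-\infty,0)$. Hence $\varphi=0$.
\end{proof}

Let $Y$ have $n$ independent $N(0,\Sigma)$ rows and put $Z=Y\Sigma^{-1/2}$. Let $G=YY\T/n$ have decreasing eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$. Define
\[
M=ZZ\T-pI,\qquad M_{jk}=v_j\T Mv_k,\qquad y_j=M_{jj}/n .
\]
All moments of $\|M\|_\op/n$ are bounded. The next lemma is a mean-square form of the eigenvector formula of \citet{lp}, who treat averages over spectral intervals. Finer results for single eigenvectors are known under regularity conditions on the spectrum \citep{dly}. Our proof uses the integration by parts of \citet{stein}.

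\begin{lemma}\label{lemdiag}
Under Assumption \ref{a1}, $\E\,n^{-1}\sum_{j=1}^n\{y_j-c(\lambda_j)\}^2\to0$.
\end{lemma}

\begin{proof}
For $j\le n\wedge p$, let $w_j$ be the corresponding right singular vector of $Y$ and put $a_j=w_j\T\Sigma^{-1}w_j$. Then $y_j=\lambda_ja_j-p/n$. With respect to Lebesgue measure for the ordered positive eigenvalues and the uniform measure for the frame $(w_j)$, their joint density is proportional to
\begin{equation}\label{dens}
\prod_j\lambda_j^{(|n-p|-1)/2}\prod_{j<k}(\lambda_j-\lambda_k)\,\exp\Big(-\frac n2\sum_j\lambda_ja_j\Big).
\end{equation}
Put $\hat c_j=n^{-1}\sum_{k\ne j}k_0(\lambda_j,\lambda_k)$, with the zero eigenvalues included in the sum. In the coordinates $\log\lambda_j$, the $j$th partial derivative of the log-density is $n(\hat c_j-y_j)/2$. The density vanishes at the boundary, and the Vandermonde factor makes $\hat c_j$ integrable. So
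\begin{equation}\label{ibp}
\E(y_j-\hat c_j)\varphi=\frac2n\,\E\Big(\lambda_j\frac{\partial\varphi}{\partial\lambda_j}\Big)=O(1/n)
\end{equation}
uniformly in $j$, for $\varphi=y_j$, $\varphi=1$ and $\varphi=g_\kappa(\lambda_j)$. If $\lambda_j=0$, then $y_j=\hat c_j=-p/n$ and the left side of \eqref{ibp} is zero.

Let $\bar y_j$ and $\bar a_j$ be the conditional means given the eigenvalues $\lambda$. For $\lambda_j>\lambda_k>0$, interchanging $w_j$ and $w_k$ in \eqref{dens} shows that $\bar a_j\le\bar a_k$. Consequently
\begin{equation}\label{onesided}
(\bar y_j-\bar y_k)\,k_0(\lambda_j,\lambda_k)\le(\lambda_j+\lambda_k)\bar a_j\le 2R,\qquad R=\E(\|Z\|_\op^2/n\mid\lambda).
\end{equation}
Let $e_n=\E\,n^{-1}\sum_jy_j^2$ and $\hat c_{\eta,j}=n^{-1}\sum_kk_\eta(\lambda_j,\lambda_k)$. By \eqref{ibp}, the splitting $k_0=k_\eta+\chi_\eta k_0$, and \eqref{onesided},
\begin{align*}
e_n&=\E\frac1{n^2}\sum_{j<k}(\bar y_j-\bar y_k)k_0(\lambda_j,\lambda_k)+O(1/n)\\
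&\le\E\frac1n\sum_jy_j\hat c_{\eta,j}+\E\frac R{n^2}\sum_{j,k}\chi_\eta(\lambda_j,\lambda_k)+O(1/n).
\end{align*}
The fraction of zero eigenvalues tends to $\nu\{0\}$. Hence the spectral distribution also converges weakly when $0$ is treated as an isolated point. In that topology $c$, $k_\eta$ and $\chi_\eta$ are bounded and continuous. By the Cauchy--Schwarz inequality, $e=\limsup e_n<\infty$ satisfies
\[
e\le\sqrt e\,\|c_\eta\|_{L^2(\nu)}+C\iint\chi_\eta\,d\nu\,d\nu .
\]
As $\nu$ has no positive atoms, letting $\eta\to0$ gives $e\le\int c^2d\nu$.

Now let $\varphi$ be a linear combination of the $g_\kappa$. By \eqref{ibp}, \eqref{kern} and \eqref{cid}, $\E\,n^{-1}\sum_jy_j\varphi(\lambda_j)\to\int c\varphi\,d\nu$. Therefore
\[
\limsup\E\frac1n\sum_j\{y_j-\varphi(\lambda_j)\}^2\le\int(c-\varphi)^2d\nu .
\]
The right side can be made arbitrarily small, and $n^{-1}\sum_j(c-\varphi)^2(\lambda_j)$ converges to it in mean. The lemma follows.
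\end{proof}

In the next two lemmas $\Sigma$ is replaced by $O\Sigma O\T$, where $O$ is Haar distributed and unobserved. Let $z_i$ be the rows of $Z$ and define
\[
L_1(z)=|z|^2-p,\qquad L_2(z)=L_1(z)^2-4L_1(z)-2p,\qquad F_j(u)=\E\{L_j(Z\T u)\mid Y\},
\]
for unit vectors $u\in\R^n$. The joint law is invariant under rotations of the rows, so $\E F_j(u)^2$ does not depend on $u$. We write $\E F_j^2$ for it.

\begin{lemma}\label{lemF}
Under Assumption \ref{a1}, $\E F_1^2=(2\rho+o(1))p$ and $\E F_2^2=(8\rho^2+o(1))p^2$. In particular, $\rho(\gamma,H)$ is nonincreasing in $\gamma$.
\end{lemma}

\begin{proof}
Take $u$ uniform and independent of everything else, and put $u_j=v_j\T u$. Then $L_1(Z\T u)=u\T Mu=D+D'$, where
\[
D=\sum_jM_{jj}u_j^2,\qquad D'=\sum_{j\ne k}M_{jk}u_ju_k .
\]
Given $Y$, the law of $O$ is invariant under left multiplication by the reflection in any $w_j$. This reflection changes the sign of $M_{jk}$ for all $k\ne j$ and fixes the diagonal. Off-diagonal entries with an index belonging to a zero eigenvalue vanish. Hence, with $\varsigma_{jk}=\E(M_{jk}^2\mid Y)$,
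\begin{equation}\label{F12}
F_1=\E(D\mid Y,u),\qquad F_2=\E(D^2\mid Y,u)+2Q-4F_1-2p,\qquad Q=\sum_{j\ne k}\varsigma_{jk}u_j^2u_k^2 .
\end{equation}

Let $\bar c=n^{-1}\sum_jc(\lambda_j)$ and $\hat D=n\sum_j\{c(\lambda_j)-\bar c\}u_j^2$, which is a function of $(Y,u)$. By the moment bounds on $\|M\|_\op/n$, the average in Lemma \ref{lemdiag} tends to zero in $L^2$. Also $\tr M/n$ is bounded in $L^4$. So \eqref{mom} gives $\E(D-\hat D)^4=o(n^2)$. By \eqref{mom} and \eqref{cid},
\[
\E\hat D^2=(2\rho+o(1))p,\qquad \E\hat D^4=(12\rho^2+o(1))p^2 .
\]
This proves the claim for $F_1$. It also gives $\E(D^2\mid Y,u)=\hat D^2+o(n)$ in $L^2$.

Next, $\sum_k\varsigma_{jk}\le R'=\E(\|M\|_\op^2\mid Y)$ for every $j$. The gradient of $Q$ in $u$ therefore has length at most $4R'\max_ku_k^2$. By the Poincar\'e inequality on the sphere,
\[
\E\var(Q\mid Y)\le\frac Cn\,\E R'^2\;\E\max_ku_k^4=O(n\log^2n)=o(n^2).
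\]
The Wishart matrix satisfies $\|M\|^2/n^2=p+o(n)$ in $L^2$, and Lemma \ref{lemdiag} gives $\sum_jM_{jj}^2/n^2=\rho p+o(n)$ in $L^2$. Thus
\[
\E(Q\mid Y)=\frac{\E(\|M\|^2-\sum_jM_{jj}^2\mid Y)}{n(n+2)}=(1-\rho)p+o(n)\quad\text{in }L^2 .
\]
Substituting in \eqref{F12} gives $F_2=\hat D^2-2\rho p+o(n)$ in $L^2$, and the claim for $F_2$ follows.

For the last assertion, take $u$ to be the first coordinate vector. By Jensen's inequality, $\E F_1^2$ does not decrease when rows are added to $Y$.
\end{proof}

The proof of the following lemma combines three representations of one score. It is a second-order version of the argument of \citet{bla} for Stam's inequality.

\begin{lemma}\label{lemI}
Let $n,p\to\infty$. Suppose that $\E F_1^2\le(2+o(1))r$ and $\E F_2^2\le(8+o(1))r^2$, where $r\asymp p$. Let $I(s)$ be the Fisher information for $s$ in $n$ observations from \eqref{family}, with $O$ integrated out. Then, uniformly in $0<s\le C/p$,
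\[
I(s)\le(1+o(1))\frac n{2(s+2/r)^2}.
\]
\end{lemma}

\begin{proof}
We first control the dependence between rows. Let $e_i$ be the coordinate vectors of $\R^n$. On the sphere, $F_2$ is a sum $\psi_0+\psi_2+\psi_4$ of random harmonics of degrees $0$, $2$ and $4$. The function $L_2$ lies in the fourth Hermite chaos and has variance $8p(p+2)$. Hence
\[
\E L_2(Z\T u)L_2(Z\T u')=8p(p+2)(u\T u')^4 .
\]
Averaging over $u$ and $u'$ and using Jensen's inequality gives $\E\psi_0^2\le24p(p+2)/n^2$. By rotation invariance, $(e_1,e_2)$ may be replaced by a uniform orthonormal pair. Since $P_2(0)<0$ and $P_4(0)=3/(n^2-1)$, \eqref{harm} yields
\begin{equation}\label{sumF}
\E\Big\{\sum_iF_2(e_i)\Big\}^2\le n\Big(1+\frac3{n+1}\Big)\E F_2^2+24p(p+2)\le(8+o(1))nr^2 .
\end{equation}

Let $\varphi$ be a smooth, compactly supported function of the data $X=(X_1,\dots,X_n)$, and put $\partial_i=\frac12X_i\T\nabla_{X_i}$. Gaussian integration by parts, in $z_i$ or in $\varepsilon_i$, gives
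\[
\E\partial_i\varphi=\tfrac12\E\varphi L_1(z_i)=s^{-1/2}\E\varphi\varepsilon_i,\qquad \E(\partial_i^2-\partial_i)\varphi=\tfrac14\E\varphi L_2(z_i),
\]
\[
\E\partial_i^2\varphi=\frac{\E\varphi\,\varepsilon_iL_1(z_i)}{2\sqrt s}=\frac{\E\varphi\,(\varepsilon_i^2-1)}s .
\]
It follows that $\frac12\sum_i\E(\partial_i^2-\partial_i)\varphi=\E\varphi\,\mathcal S_j$ for each of
\[
\mathcal S_0=\sum_i\frac{L_2(z_i)}8,\qquad \mathcal S_1=\sum_i\frac{\varepsilon_i\{L_1(z_i)-2\}}{4\sqrt s},\qquad \mathcal S_2=\sum_i\Big(\frac{\varepsilon_i^2-1}{2s}-\frac{\varepsilon_i}{2\sqrt s}\Big).
\]
Now $\mathcal S_2$ is the score of the latent variables $\sqrt s\,\varepsilon_i-s/2$. The score of the data is therefore $\E(\mathcal S_2\mid X)$. By the identities above, it equals $\E(\sum_j\alpha_j\mathcal S_j\mid X)$ whenever $\alpha_0+\alpha_1+\alpha_2=1$.

The data are a function of $(Y,\varepsilon)$, so conditioning on $(Y,\varepsilon)$ instead of $X$ can only increase the second moment. This conditioning replaces $L_j(z_i)$ by $F_j(e_i)$. Terms of different Hermite degree in $\varepsilon$ are orthogonal, and $\E F_1=0$. With $w=2/r$, \eqref{sumF} gives
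\[
I(s)\le(1+o(1))\,n\Big(\frac{\alpha_0^2}{2w^2}+\frac{\alpha_1^2}{4sw}+\frac{\alpha_2^2}{2s^2}\Big)+\frac{n(\alpha_1+\alpha_2)^2}{4s}.
\]
Choose $(\alpha_0,\alpha_1,\alpha_2)=(w^2,2sw,s^2)/(s+w)^2$. The bracket then equals $1/\{2(s+w)^2\}$. The last term is at most $ns/(s+w)^2$, which is of smaller order.
\end{proof}

We return to a fixed $\Sigma$. Put $S=Y\T Y/n$ and $R_\kappa=\Sigma^{1/2}(S+\kappa I)^{-1}\Sigma^{1/2}$.

\begin{lemma}\label{lemridge}
Under Assumption \ref{a1}, $\|R_\kappa\|_\op\le C$ with probability tending to one. For a fixed finite combination $\varphi=\sum_l\alpha_lg_{\kappa_l}$, the matrix $R=\sum_l\alpha_l\bar g_{\kappa_l}^2R_{\kappa_l}$ satisfies
\[
\frac{\tr R}n\topr-\int c\varphi\,d\nu,\qquad \frac{\|R\|^2}n\topr\var_\nu(\varphi).
\]
\end{lemma}

\begin{proof}
We have $R_\kappa^{-1}=Z\T Z/n+\kappa\Sigma^{-1}$. Choose $T$ such that eventually at most $n/16$ eigenvalues of $\Sigma$ exceed $T$. Split a unit vector as $x=x_1+x_2$, with $x_1$ in the span of the corresponding eigenvectors and $x_2$ orthogonal to it. Standard bounds on Gaussian singular values show that, with probability tending to one, $|Zx|/\sqrt n\ge|x_1|/2-C|x_2|$ for all $x$. Also $x\T\Sigma^{-1}x\ge|x_2|^2/T$. One of these two bounds always exceeds a positive constant, which proves the first claim.

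Let $R'_\kappa$ and $R'$ be the same matrices with the first two rows of $Y$ deleted. They differ from $R_\kappa$ and $R$ by matrices of bounded rank and, with probability tending to one, bounded norm. By the Woodbury identity, the upper left $2\times2$ block of $g_\kappa(G)$ is $(I+Q)^{-1}$, where
\[
Q=(z_i\T R'_\kappa z_j/n)_{i,j\le2}=(\tr R_\kappa'/n)I+O_p(n^{-1/2}).
\]
The eigenvectors of $G$ are Haar distributed and independent of its eigenvalues. Hence $g_\kappa(G)_{11}\topr\bar g_\kappa$ and $\sqrt n\,\varphi(G)_{12}\tod N(0,\var_\nu\varphi)$.

The first limit gives $\bar g_\kappa^2\tr R_\kappa/n\topr\bar g_\kappa(1-\bar g_\kappa)$. With \eqref{cid}, this proves the claim for the trace. Inverting the $2\times2$ matrix also gives
\[
\sqrt n\,\varphi(G)_{12}=-z_1\T R'z_2/\sqrt n+o_p(1).
\]
Given $R'$, the characteristic function of $z_1\T R'z_2/\sqrt n$ at $x$ is
\[
\det(I+x^2R'^2/n)^{-1/2}=\exp\{-x^2\|R'\|^2/(2n)\}+o_p(1).
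\]
So the Laplace transform of $\|R'\|^2/n$ converges to that of the constant $\var_\nu\varphi$.
\end{proof}

\begin{lemma}\label{lemspan}
Let Assumption \ref{a2} hold, with $b\to\infty$ and $b=o(p)$. Let $x_0,\dots,x_b$ be independent copies of $\xi U$, and let $V$ be the span of their differences. Let $A$ be a deterministic symmetric matrix with $\tr A=1$ and $\|A\|_\op\le C/p$. For any one of the $x_i$, put
\[
\omega=\sqrt p\,(pU\T AU-1),\qquad \Psi=(\zeta+\omega)^2-\E(\zeta+\omega)^2 .
\]
Then $\E\{\E(\Psi\mid V)\}^2=o(1/b)$, uniformly in $A$.
\end{lemma}

\begin{proof}
Given the radii, $V$ is a uniformly distributed subspace of dimension $b$. It is therefore independent of the radii, and $\zeta^2-\E\zeta^2$ contributes nothing. Put $A_0=A-I/p$, so that $\omega=\omega(U)=p^{3/2}U\T A_0U$. By \eqref{mom}, $\omega$ has bounded moments.

For the cross term, let $\Pi$ be the projection onto $V$. Rotation invariance and $\E(\zeta\mid V)=0$ imply
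\[
\E(\zeta UU\T\mid V)=a\Big(\frac\Pi b-\frac{I-\Pi}{p-b}\Big),\qquad a=-\E\,\zeta|(I-\Pi)U|^2 .
\]
Since $x_i-\bar x\in V$, we have $|(I-\Pi)U|\le|\bar x|/\xi$. This tends to zero in probability, because $\E|\bar x|^2=p/(b+1)$ and $\xi^2/p\topr1$. As $|(I-\Pi)U|\le1$, we get $a\to0$. For a uniform orthonormal basis $e_1,\dots,e_b$ of $V$,
\[
\E(\zeta\omega\mid V)=\frac{ap}{p-b}\cdot\frac1b\sum_j\omega(e_j).
\]
The variables $\omega(e_j)$ are centered, and by \eqref{harm} they are nonpositively correlated. The second moment of the last display is therefore $O(a^2/b)=o(1/b)$.

Finally, write $\omega^2-\E\omega^2=\psi_2+\psi_4$ as a sum of harmonics. Testing against traceless quadratic forms in \eqref{mom} gives $\E\psi_2^2\le Cp^2\|A_0^2\|^2=O(1/p)=o(1/b)$. Let $U$ and $U'$ be conditionally independent copies given $V$. Their components in $V$ and in $V^\perp$ have uniform directions, so
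\[
\E(U\T U')^4\le C\{b^{-2}+(p-b)^{-2}\}.
\]
By \eqref{harm}, $\E\{\E(\psi_4\mid V)\}^2=\E\psi_4^2\;\E P_4(U\T U')=O(b^{-2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
\emph{Step 1: the learned metrics.} After whitening, the pilot covariance matrix of the first $q$ coordinates has squared Frobenius error $O_p(q^2/n^{3/4})=o_p(1)$. So the $q$ nonzero eigenvalues of $\Sigma^{1/2}\Omega_0\Sigma^{1/2}$ tend to one uniformly, in probability.

The column space of $D_B$ has the same law as that of a $p\times b$ matrix $Y_B$ with independent $N(0,\Sigma)$ columns. We couple them so that they are equal, independently over blocks and independently of the pilot. Then $S_B=qY_B(Y_B\T\Omega_0Y_B)^{-1}Y_B\T$. Since $b+\log n=o(q)$, Gaussian singular value bounds give $\max_B\|Y_B\T\Omega_0Y_B/q-I\|_\op\topr0$. Consequently
\[
(1-o_p(1))S\preceq S_{-k}\preceq(1+o_p(1))S,
\]
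where $S$ is the second moment matrix of $N$ independent $N(0,\Sigma)$ vectors.

Here $p/N\to\gamma_K=\gamma K/(K-1)$. Let $d$ and $\Gamma$ be the analogues of $\hat d$ and $\hat\Gamma$ under $\nu_K=\nu_{\gamma_K,H}$. The matrix $\Gamma$ is invertible because $\nu_K$ has infinite support. The last display implies $\hat d\topr d$ and $\hat\Gamma\topr\Gamma$. It also shows that replacing $S$ by $S_{-k}$ changes $R_\kappa$ by $o_p(1)$ in operator norm. Put
\[
\rho_K=d\T\Gamma^{-1}d/\gamma_K>0,\qquad \tilde A_k=\Sigma^{1/2}A_k\Sigma^{1/2}/\tr(A_k\Sigma).
\]
Then $\hat\rho\topr\rho_K$. By Lemma \ref{lemridge}, there are events $\mathcal E_k$, determined by $A_k$ and with probability tending to one, on which
\begin{equation}\label{good}
\tr\tilde A_k=1,\qquad \|\tilde A_k\|_\op\le C/p,\qquad p\|\tilde A_k\|^2=1/\rho_K+o(1).
\end{equation}

By \eqref{cid}, $d\T\Gamma^{-1}d$ is the squared norm in $L^2(\nu_K)$ of the projection of the corresponding function $c$ onto the centered $g_{\kappa_1},\dots,g_{\kappa_K}$. Hence $\rho_K\le\rho(\gamma_K,H)\le\rho$, by Lemmas \ref{lemc} and \ref{lemF}. Eigenvalue interlacing gives $\nu_K\to\nu$ weakly as $K\to\infty$. For a fixed number of the functions $g_{\kappa_l}$, the quantity $d\T\Gamma^{-1}d$ is weakly continuous at $\nu$, and it increases when more functions are added. The density statement of Lemma \ref{lemc} thus gives $\liminf\rho_K\ge\rho$.

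\emph{Step 2: expansion on one fold.} Fold $k$ is independent of $A_k$. Condition on $A_k$, assume $\mathcal E_k$, and write $A=\tilde A_k$ and $x_i=\xi_iU_i$. The statistic is unchanged by translating the data or rescaling the metric, so it may be computed from the $x_i$ with metric $A$. We have
\[
\hat\theta(A_k)-\theta=\frac{T_1+(1-\theta)T_2-2(1+\theta)T_3}{T_2+2T_3}.
\]
Since $\var(x\T Ax)=\theta-1+2\theta\|A\|^2$, direct calculation gives
\[
\E T_1=\theta-1+2(1+\theta)\|A\|^2,\qquad \E T_2=1,\qquad \E T_3=\|A\|^2 .
\]
The numerator is therefore a centered U-statistic of order four. As in \citet{zxw}, conditioning its kernel on one argument shows that its H\'ajek projection is the average over the fold of the centered version of
\begin{equation}\label{infl}
(x\T Ax-\theta)^2-4\theta\,x\T A^2x .
\end{equation}

In the notation of Lemma \ref{lemspan}, $x\T Ax-1=(\zeta+\omega)/\sqrt p+\zeta\omega/p$. This variable and $x_1\T Ax_2$ have $L^4$ norms $O(p^{-1/2})$, and $\theta-1=O(1/p)$. So the kernel of the numerator has $L^2$ norm $O(1/p)$, and the remainder in the Hoeffding decomposition is $O_p\{1/(np)\}$. The denominator tends to one in probability. Moreover,
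\[
\var(x\T A^2x)=(\theta-1)\|A\|^4+2\theta\tr A^4=O(p^{-3}).
\]
Hence \eqref{infl}, once centered, equals $\Psi/p+O(p^{-3/2})$ in $L^2$. Writing $\Psi_k$ for the function $\Psi$ built from $\tilde A_k$, we obtain
\begin{equation}\label{lin}
p\sqrt n\,(\hat\theta_{n,K}-\theta)=\frac{1+o(1)}{\sqrt{K\ell}}\sum_BW_B+o_p(1),\qquad W_B=\frac{1_{\mathcal E_k}}{\sqrt{b+1}}\sum_{i\in B}\Psi_k(x_i),
\end{equation}
where $k$ is the fold containing $B$.

By \eqref{mom} and \eqref{good}, $\E\omega^2\to2(1/\rho_K-1)$ and $\var(\omega^2)=2(\E\omega^2)^2+o(1)$. The variables $\zeta$ and $\omega$ are independent and centered. So, on $\mathcal E_k$,
\[
\E(W_B^2\mid A_k)=\var(\zeta^2)+4\E\zeta^2\,\E\omega^2+\var(\omega^2)\to\sigma^2(\rho_K).
\]
The variables $\Psi_k^2$ are uniformly integrable. Truncating $\Psi_k$ and bounding the fourth moment of the truncated sum shows that the $W_B^2$ are also uniformly integrable.

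\emph{Step 3: combining the folds.} Let $\mathcal G$ be generated by the pilot and the column spaces of all the $D_B$. Every $A_k$ is $\mathcal G$-measurable, and the blocks are independent given $\mathcal G$.

Fix $k$ and condition on $A_k$. The variables $\E(W_B\mid\mathcal G)$, for $B$ in fold $k$, are then independent, identically distributed and centered. By Lemma \ref{lemspan} their variance is $(b+1)\,o(1/b)=o(1)$. Since $K$ is fixed, subtracting these variables changes \eqref{lin} by $o_p(1)$. Conditioning in the same way and using uniform integrability, the weak law of large numbers gives
\[
\frac1{K\ell}\sum_B\var(W_B\mid\mathcal G)\topr\sigma^2(\rho_K).
\]
Uniform integrability also gives the conditional Lindeberg condition, in mean. The Lindeberg--Feller theorem, applied given $\mathcal G$, completes the proof.
\end{proof}

\subsection{Proofs of Proposition \ref{prop} and Example \ref{exIW}}\label{app:prop}

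\begin{proof}[Proof of Proposition \ref{prop}]
As $\rho$ depends only on $(\gamma,H)$, we may take all eigenvalues of $\Sigma$ in the convex hull of the support of $H$. By Lemmas \ref{lemc} and \ref{lemridge}, $\rho$ is the supremum of the limits in probability of $r(A)/p$, over fixed finite combinations $A$ of the matrices $(S+\kappa I)^{-1}$. Hence $\rho\le1$.

Since $\|S\|_\op$ is bounded with probability tending to one, large values of $\kappa$ give combinations that approximate $I$ and $S$ in operator norm. Wishart moments give
\[
\frac{\tr(S\Sigma)}p\topr\beta_2,\qquad \frac{\tr(S\Sigma^2)}p\topr\beta_3,\qquad \frac{\tr(S\Sigma S\Sigma)}p\topr\beta_4+\gamma\beta_2^2 .
\]
Maximizing the limit of $r(A)/p$ over the span of $I$ and $S$ yields the left side of \eqref{gain}. It exceeds $\beta_1^2/\beta_2$ unless $H$ is a point mass, by the Cauchy--Schwarz inequality.

Suppose $\rho=1$. We have $\min_a\|a\Sigma^{1/2}A\Sigma^{1/2}-I\|^2=p-r(A)$. So for each $\epsilon>0$, with probability tending to one, some matrix commuting with $S$ lies within $\epsilon\sqrt p$ of $\Sigma^{-1}$ in Frobenius norm. Thus $\|\Sigma^{-1}S-S\Sigma^{-1}\|^2/p\topr0$. An entrywise calculation in the eigenbasis of $\Sigma$ shows that this limit is $\gamma\iint(x-y)^2/(xy)\,dH(x)\,dH(y)$. Hence $H$ is a point mass.

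Finally, each combination satisfies $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}=a\Sigma+L$ for a scalar $a$ and a matrix $L$ of rank at most $n$. By the Eckart--Young theorem and the Cauchy--Schwarz inequality,
\[
\|\tilde A\|^2\ge a^2(\tr\Sigma^2-n\|\Sigma\|_\op^2),\qquad |\tr\tilde A|\le|a|\tr\Sigma+\sqrt n\,(\|\tilde A\|+|a|\,\|\Sigma\|).
\]
So $\sqrt\rho\le\beta_1/\sqrt{\beta_2}+O(\gamma^{-1/2})$ as $\gamma\to\infty$. Together with \eqref{gain}, this gives the last claim.
\end{proof}

\begin{proof}[Proof for Example \ref{exIW}]
Put $k=\int tm/(1+tm)\,dH(t)$, so that $-xm=1-\gamma k$ by \eqref{mp}. The quadratic equation for the Marchenko--Pastur Stieltjes transform gives $yk(1-k)-k+m(1-k)=0$. Eliminating $m$,
\[
(xy+\gamma)k^2-(xy+1+\gamma-x)k+1=0 .
\]
Where $f>0$ the root $k$ is not real, which determines $\re k$. We get
\[
c(x)=1-2\gamma\re k=\frac{\gamma+y-\gamma y}{y}-(1+\kappa)g_\kappa(x),\qquad \kappa=\gamma/y .
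\]
This formula also gives the correct value $c(0)=-\gamma$ when $\nu$ has an atom at zero. The first identity in \eqref{cid} yields $\bar g_\kappa=1-\gamma y/(\gamma+y)$. The other two yield $\gamma\rho=(1+\kappa)\bar g_\kappa(1-\bar g_\kappa)=\gamma\bar g_\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Let $\PP_t$ be the mixture of $\PP_{O,t}$ over Haar distributed $O$, and let $\dot\ell_t$ be its score in $t$. Lemmas \ref{lemF} and \ref{lemI}, with $r=\rho p$, give
\begin{equation}\label{info}
\sup_{0<t\le h}\E_t\dot\ell_t^{\,2}\le\sigma^{-2}+o(1).
\end{equation}

(i) Project $\hat\theta$ onto the interval of values of $\theta$ with $0\le t\le h$. This does not increase the loss, and for large $n$ it makes the truncation at $4h^2$ inactive. Let $\hat t$ be the corresponding value of $t$. Since $\theta=e^s$ with $s\ge0$, we have $np^2(\hat\theta-\theta)^2\ge(\hat t-t)^2$.

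Give $t$ the prior density $(2/h)\sin^2(\pi t/h)$ on $[0,h]$, whose Fisher information is $4\pi^2/h^2$. By the van Trees inequality \citep{gl}, the Bayes risk of $\hat t$ is at least the reciprocal of the sum of the prior information and the mean Fisher information. The claim follows from \eqref{info}.

(ii) Put $T=p\sqrt n\,(\hat\theta_{n,K}-e^{(\tau-2)/p})$ and $\sigma_K=\sigma(\rho_K)\ge\sigma$. Theorem \ref{thm1} holds along all sequences $(O_n,t_n)$. So under $\PP_t$, the variable $T-t$ converges in law to $\mathcal N\sim N(0,\sigma_K^2)$, uniformly in $t\in[0,h]$.

Let $g$ be bounded with a bounded continuous derivative, and put $\epsilon^2=\E\{g(\mathcal N)-\mathcal N/\sigma_K^2\}^2$. Differentiating $\E_tg(T-t)$ in $t$ and integrating over $[0,h]$ gives
\[
\int_0^h\E_t\,g(T-t)\dot\ell_t\,dt\to h\,\E g'(\mathcal N)=h\,\E g(\mathcal N)\mathcal N/\sigma_K^2 .
\]
Together with \eqref{info}, this yields
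\begin{equation}\label{score}
\limsup_n\int_0^h\E_t\{\dot\ell_t-g(T-t)\}^2dt\le h(\sigma^{-2}-\sigma_K^{-2}+\epsilon^2).
\end{equation}

Let $\varpi_n(t)=\E_t\phi_n$, so that $\varpi_n'(t)=\E_t\phi_n\dot\ell_t$. Let $J(x)=\Phi'(\Phi^{-1}(x))$, extended by zero at $0$ and $1$. A variable $\phi\in[0,1]$ with mean $x$ satisfies $\E\phi\mathcal N\le\sigma_KJ(x)$, with equality for the indicator of an upper tail. Coupling $T-t$ with $\mathcal N$, we get
\[
\E_t\phi_ng(T-t)\le J(\varpi_n(t))/\sigma+\epsilon+o(1),
\]
uniformly in $t$.

By \eqref{info}, the functions $\varpi_n$ are uniformly Lipschitz. Let $\varpi$ be any subsequential uniform limit. Combine the last display with \eqref{score}, and let $\epsilon\to0$ and $K\to\infty$. This gives
\[
\varpi(t_2)-\varpi(t_1)\le\frac1\sigma\int_{t_1}^{t_2}J(\varpi(t))\,dt,\qquad 0\le t_1<t_2\le h .
\]
So $\Phi^{-1}(\varpi)$ has slope at most $1/\sigma$ wherever $0<\varpi<1$. Since $\varpi(0)\le\alpha$, we conclude that $\varpi(h)\le\Phi(h/\sigma-z_\alpha)$. The infimum over $O$ is at most the Haar average, which proves (ii).

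(iii) Fix a finite $\gamma'>0$. Eventually $n\le\lceil p/\gamma'\rceil$, and adding rows does not decrease $\E F_1^2$ or $\E F_2^2$. By Lemma \ref{lemF}, the hypotheses of Lemma \ref{lemI} hold with $r=\rho(\gamma',H)p$. The proof of (i) then applies with $\rho(\gamma',H)$ in place of $\rho$. Let $\gamma'\to\infty$ and use Proposition \ref{prop}.
\end{proof}

\end{document}
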